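\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\em #1.}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE\bf Exact estimation of direct genetic effects from matched case-control data}

\vspace{0.7cm}

\noindent{\small A genetic variant may affect a disease both through an intermediate phenotype and by other routes. Berzuini, Vansteelandt, Foco, Pastorino and Bernardinelli estimated the second, direct, effect from matched case-control pairs, using an equation that is approximately unbiased when the disease is rare. This article removes the approximation. We assume a multiplicative structural nested model, discrete exposure and confounders, and a mediator that takes at least three values and affects the disease. Matched sets of three cases and one control then give exactly unbiased equations with a unique root, whatever the unknown prevalence in each stratum. Ordinary pairs can be pooled into such sets when the matching variables are discrete and recorded. For a binary exposure and finitely many covariate values, we determine all exact estimating functions, attain the efficiency bound, and show that three cases are necessary. If risks are at most $\eps$, the minimax error from $n$ sets is of order $n^{-1/2}+\eps$ with one or two cases per set, however many controls are used. With three cases it is of order $n^{-1/2}$.}

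\section{Introduction}

When a variant is associated with a disease and with one of its risk factors, it is natural to ask whether the variant would still matter if that factor were held fixed. The controlled direct effect answers this question. Regression generally fails to estimate it if the variant also affects a confounder of the risk factor and the disease. $G$-estimation was developed for that situation~\cite{Robins,V09,V10}.

Berzuini {\em et al.}~\cite{B} extended $G$-estimation to 1-to-1 matched case-control studies. Their main result is an estimating equation that holds approximately for a rare disease, with the effect of the mediator supplied by conditional logistic regression. They left open whether the reliance on rarity could be reduced, whether efficiency could be improved, and how to treat other ways of selecting controls. The other methods known to us for causal effects in case-control studies assume a rare disease~\cite{VT}, a known prevalence~\cite{vdL,Doretti}, or controls that represent the whole population~\cite{PdV,Liu}, or else they give bounds~\cite{JL}.

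We address all three questions. Theorem~\ref{exact} gives an exact counterpart of the equation of~\cite{B}. It needs neither rarity nor a model for the effect of the confounders, and it holds for a whole family of control selection schemes. For a binary exposure, Theorem~\ref{complete} lists all exact equations for sets with any numbers of cases and controls. Theorem~\ref{efficient} derives an efficient estimator from that list. Theorem~\ref{minimax} shows that, with fewer than three cases per set, no method can improve on the order of the rare disease error.

Some ingredients are known. A risk model that is not of logistic type can identify its own intercept from retrospective data~\cite{HMM,LI}. Searching for functions whose mean is zero in every stratum is Bonhomme's functional differencing~\cite{Bonhomme}. Our equation for the mediator effect adapts a determinant used for binary panel data by Johnson~\cite{Johnson} and by Davezies {\em et al.}~\cite{DDM}, who also prove efficiency in their three-period model. These works concern regression coefficients. A direct effect also involves the unknown distribution of the confounders in each stratum, and this is what makes a third case necessary. To our knowledge the equation for the direct effect, the classification and the lower bound are new.

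\section{Motivating study}

The study analysed in~\cite{B} has 1838 cases of early myocardial infarction, each with a control of the same sex, area of origin and profession. The exposure is homozygosity at a marker in the FTO gene, and the mediator is body mass index. Exercise and drinking confound the relation between body mass and infarction, and may themselves respond to the genotype. The reported direct relative risk is 0.72.

Early infarction is rare, so the controls resemble the population. The same question could be asked about a common condition such as hypertension. Controls then differ from the population, by an amount that is unknown and varies between strata.

\section{Controlled direct effects}

Let $X$ be the exposure, $M$ the mediator, $Y$ the disease indicator and $W$ the matching variables. Let $Z$ denote confounders of $M$ and $Y$, possibly affected by $X$. Put $V=(X,Z,M)$. We call a value of $W$ a {\em stratum} and a value $s=(x,z)$ a {\em cell}. Unless stated otherwise, $(X,Z)$ is discrete and $X$ and $M$ are real and bounded.

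Within a stratum, $f_W$ is the population law of $V$, $p_W(v)>0$ is the risk, and $\pi_W<1$ is the prevalence. Using intervention indicators~\cite{Dawid}, we assume the absence of unmeasured confounding in the form of the $G$-computation formula
\[
P(Y=1\mid\sigma_X=x,\sigma_M=m,W)=\sum_z p_W(x,z,m)f_W(z\mid x).
\]
The multiplicative structural nested model, with parameter $\theta=(\psi,\gamma)$, is
\begin{equation}\label{model}
p_W(x,z,m)=r_W(x,z)\,e^{\gamma m},\qquad
\sum_z r_W(x,z)f_W(z\mid x)=\kappa_W\,e^{\psi x}.
\end{equation}
Apart from this, $f_W$, $r_W$ and $\kappa_W$ are unknown and vary freely with $W$. The interventional risk is $\kappa_We^{\psi x+\gamma m}$, so $e^\psi$ is the controlled direct relative risk.

The model in~\cite{B} is written with $Z$ in the conditioning set for both effects. That version implies~\eqref{model} when $X$ does not affect $Z$. When $X$ does affect $Z$, one must average over $Z$ as in~\eqref{model} for $\psi$ to be the effect controlled for $M$ alone.

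Cases have law $u_W=p_Wf_W/\pi_W$. We let controls have any law of the form
\begin{equation}\label{controls}
g_W=(1-\tau_W)f_W+\tau_Wu_W,\qquad\tau_W<1,
\end{equation}
with $\tau_W$ unknown. The usual disease-free controls have $\tau_W=-\pi_W/(1-\pi_W)$, and population controls have $\tau_W=0$. Controls that include an unknown fraction of randomly missed cases are also covered.

A matched set of {\em type $(a,b)$} arises by drawing $W$ from an arbitrary distribution and then, independently given $W$, drawing $a\ge1$ cases from $u_W$ and $b\ge1$ controls from $g_W$. We observe $n$ independent sets. We omit the subscript $W$ when the stratum is fixed.

\section{Estimation with population controls}

For two individuals $v$ and $v'$, define
\[
A_{\theta}(v,v')=(x-x')e^{-\psi x-\gamma m},\qquad
B_\gamma(v,v')=1\{s=s'\}(m-m')e^{-\gamma m}.
\]
For any such function $K$, write $K(u,f)=\iint K\,du\,df$. Substituting~\eqref{model} gives, for trial values $\psi'$ and $\gamma'$,
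\begin{align}
A_{\psi',\gamma}(u,f)&=\frac{\kappa}{\pi}\,\Cov_f\big(X,e^{(\psi-\psi')X}\big),\label{A}\\
B_{\gamma'}(u,f)&=\sum_s\frac{r(s)}{\pi}f(s)^2\,\Cov_f\big(M,e^{(\gamma-\gamma')M}\mid s\big).\label{B}
\end{align}
Both vanish at the true values. Thus pairs suffice if controls are drawn from the population. The result of~\cite{B} is that $A_\theta(u,g)\approx0$ for disease-free controls, because $g\approx f$ when the disease is rare.

{\small\begin{description}
\item[\rm EXAMPLE 1:] take one stratum, a binary $X$, and risks $0.1$, $0.2$, $0.4$ at $M=0,1,2$, whatever the cell. There is no direct effect. Let $M$ have probabilities $(0.6,0.3,0.1)$ when $X=0$ and $(0.1,0.3,0.6)$ when $X=1$, so that the risks given $X$ are $0.16$ and $0.31$. Even with $\gamma$ known, the equation $A_{\psi',\gamma}(u,g)=0$ for disease-free controls gives $e^{\psi'}=0.84/0.69\approx1.22$.
\end{description}}

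\section{Estimation from matched case-control studies}

By~\eqref{controls}, the errors in the two pair equations are $A_\theta(u,g)=\tau A_\theta(u,u)$ and $B_\gamma(u,g)=\tau B_\gamma(u,u)$. They share the unknown factor $\tau$, and their other factors involve cases only. Cross-multiplication therefore removes $\tau$. For a set with cases $V_1,V_2,V_3$ and control $V_0$, put
\begin{equation}\label{U}
U_\theta=A_\theta(V_1,V_0)B_\gamma(V_2,V_3)-A_\theta(V_1,V_3)B_\gamma(V_2,V_0).
\end{equation}

A second function determines $\gamma$. Let $T_\gamma=0$ unless $V_0,V_1,V_2$ lie in one cell and have distinct mediator values, which we order as $m_1<m_2<m_3$. In that event put
\begin{equation}\label{T}
T_\gamma=\begin{cases}\lambda_\gamma&\text{if }M_0=m_1,\\-1&\text{if }M_0=m_2,\\1-\lambda_\gamma&\text{if }M_0=m_3,\end{cases}
\qquad
\lambda_\gamma=\frac{\int_{m_2}^{m_3}e^{-\gamma y}\,dy}{\int_{m_1}^{m_3}e^{-\gamma y}\,dy}.
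\end{equation}
Let $\Theta$ be a compact rectangle of parameter values, and let a bar denote the average over sets. Over the sides of $\Theta$, choose $\hat\gamma$ to minimise $|\bar T_{\gamma'}|$ and then $\hat\psi$ to minimise $|\bar U_{\psi',\hat\gamma}|$.

\begin{theorem}\label{exact}
Assume \eqref{model} and \eqref{controls}, and consider sets of type $(3,1)$.
\begin{enumerate}
\item[(a)] $E(T_\gamma\mid W)=E(U_\theta\mid W)=0$.
\item[(b)] Suppose that $\gamma\ne0$ and that $\theta$ is interior to $\Theta$. Suppose also that, on a set of strata of positive probability, $X$ is not constant and $M$ has at least three support points in some cell. Then $\gamma$ is the only real zero of $\gamma'\mapsto ET_{\gamma'}$, and $\psi$ is the only real zero of $\psi'\mapsto EU_{\psi',\gamma}$. The matrix $G=E\,\partial(U_\theta,T_\gamma)^\top/\partial\theta$ is invertible and
\[
\sqrt n(\hat\theta-\theta)\to N\big(0,\;G^{-1}\,\mathrm{Var}\{(U_\theta,T_\gamma)^\top\}\,G^{-\top}\big).
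\]
\item[(c)] Suppose instead that we observe pairs, with $W$ discrete and recorded. Within each stratum, divide the pairs in order of arrival into groups of three, discarding at most two pairs. From each group keep the three cases and the first control. Then (b) holds with $n$ equal to the number of groups, which is asymptotically one third of the number of pairs.
\end{enumerate}
\end{theorem}

The proof is in Appendix 1. No nuisance function is estimated, and the usual sandwich formula estimates the variance. Part (c) applies to the design of~\cite{B} itself. In Example 1 the new estimator converges to the correct value $\psi=0$.

A regression model like that of~\cite{B}, with a log link, can replace the discreteness of $(X,Z)$ in part (a). Suppose that $p_W(v)=\exp(\alpha_W+\beta^\top v)$ in addition to~\eqref{model}, with $V$ bounded. Then $e^{-\beta^\top v}u$ is proportional to $f$, and $f,u,g$ are linearly dependent. Hence $A_\theta(V_1,V_2)e^{-\beta^\top V_2}$ has mean zero. So does $k(V_1,V_2,V_0)e^{-\beta^\top V_1}$, for any bounded $k$ that changes sign when two arguments are exchanged. These functions use only two cases. The next section shows that no such saving is possible under~\eqref{model} alone.

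\section{Limits of estimation from matched sets}

In this section $X\in\{0,1\}$, $Z$ takes $J\ge2$ values and $M$ takes $L\ge3$ values, with $J$ and $L$ finite. We assume $f_W(v)>0$ and $0<p_W(v)<1$ for all $v$, and controls are disease-free. The data show who belongs to which set but do not reveal $W$, as with matching on neighbourhood. Sets therefore cannot be pooled.

Call a function of a matched set {\em exact at $\theta$} if it has mean zero in every stratum satisfying~\eqref{model} with parameter $\theta$. We may assume that it is symmetric in the cases and in the controls, since averaging over permutations preserves the mean and does not increase the variance.

Let $K_0=A_\theta$. For each cell $s$ and each pair of distinct mediator values $\{m,m'\}$, let $K_k$, with $k=(s,\{m,m'\})$, be $B_\gamma$ times the indicator that its arguments are $(s,m)$ and $(s,m')$ in either order. The {\em elementary functions} are
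\begin{enumerate}
\item[(i)] $T_\gamma$ times the indicator of a given cell and a given triple of mediator values;
\item[(ii)] $K_k(V_1,V_0)K_l(V_2,V_3)-K_k(V_1,V_3)K_l(V_2,V_0)$, for any two indices $k,l$, one of which may be $0$.
\end{enumerate}
For a set of type $(a,b)$, take each elementary function for which there are enough cases. Multiply it by the indicator of each configuration of the remaining members, and symmetrise. Collect the results in a vector $H_\theta$. We use the condition
\begin{equation}\label{cond}
\gamma\ne0,\text{ and either }a+b\le2J+1\text{ or }\psi\ne\gamma(m-m')\text{ for all }m,m'.
\end{equation}
For type $(3,1)$ this only asks that $\gamma\neq0$.

\begin{theorem}\label{complete}
Under \eqref{cond}, a symmetric function is exact at $\theta$ if and only if it is a linear combination of the components of $H_\theta$. In particular, with one case no nonzero symmetric function is exact. With two cases the exact functions depend on $\gamma$ alone.
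\end{theorem}

Let $\mathcal C_\theta$ be the convex set of laws of a matched set that can arise with parameter $\theta$. Call a law {\em interior} if it lies in the relative interior of $\mathcal C_\theta$. This holds for almost every member of $\mathcal C_\theta$; it excludes populations with too little variation between strata. Put $\Gamma=E\,\partial H_\theta/\partial\theta$ and $\Sigma=EH_\theta H_\theta^\top$, and let $\Sigma^+$ be the Moore--Penrose inverse.

\begin{theorem}\label{efficient}
Assume \eqref{cond}, and let the true law $Q\in\mathcal C_\theta$ be interior.
\begin{enumerate}
\item[(a)] If $a\le2$, then $Q\in\mathcal C_{\psi',\gamma}$ for all $\psi'$ near $\psi$. The direct effect is not identified.
\item[(b)] If $a\ge3$, the efficient information for $\theta$ is the invertible matrix $\Gamma^\top\Sigma^+\Gamma$. For $\theta$ interior to $\Theta$, the bound is attained by
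\[
\tilde\theta=\hat\theta-(\hat\Gamma^\top\hat\Sigma^+\hat\Gamma)^{-1}\hat\Gamma^\top\hat\Sigma^+\bar H_{\hat\theta}.
\]
Here $\hat\theta$ is the estimator of Theorem~\ref{exact}, computed from three cases and one control per set, and $\hat\Gamma,\hat\Sigma$ are sample averages at $\hat\theta$.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices 2 and 3. The proofs also cover controls known to come from the population, which is the limiting situation of~\cite{B}. There the elementary functions are just the $K_k(V_1,V_0)$. Part (b) then holds for all $a,b\ge1$, with $\hat\theta$ obtained from $B$ and $A$.

It remains to measure what is lost with too few cases. Let $\Theta=[-\psi_1,\psi_1]\times[\gamma_1,\gamma_2]$, with $\psi_1>0$ and $0\notin[\gamma_1,\gamma_2]$. Let $\mathcal P(\eps)$ consist of the populations with $\theta\in\Theta$ in which $p_W(v)\le\eps$, $u_W(v)\ge\eta$ and $g_W(v)\ge\eta$ for all $W$ and $v$. Here $\eta>0$ is any sufficiently small fixed number.

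\begin{theorem}\label{minimax}
Let $J\ge4$ and fix $(a,b)$. Up to constant factors that do not depend on $n$ or on $\eps\in(0,1)$,
\[
\inf_{\psi_n}\ \sup_{\mathcal P(\eps)}E|\psi_n-\psi|\ \asymp\
\begin{cases}n^{-1/2}+\eps&\text{if }a\le2,\\ n^{-1/2}&\text{if }a\ge3,\end{cases}
\]
where the infimum is over all estimators. Moreover, there is $c>0$ such that $\mathcal P(\eps)$ contains a family of populations, one for each $\psi\in[-c\eps,c\eps]$, that share the same $\gamma$ and give the same law to a set of type $(2,b)$ for every $b$.
\end{theorem}

The proof is in Appendix 4. The pair equation of~\cite{B}, with $\gamma$ estimated from $B$, attains the first rate. Its error of order $\eps$ is thus a property of the design. A second case, extra controls and knowledge of $\gamma$ all fail to reduce this order.

\section{Back to the motivating study}

In the infarction study the exposure is binary, and three levels of exercise combined with two of drinking give $J=6$. The matching variables are discrete and recorded. The reported odds ratio of 1.14 per unit of body mass index indicates that $\gamma\ne0$. Provided that selection depends only on disease status and the matching variables, Theorem~\ref{exact}(c) gives a consistent estimator from the pairs already collected. We do not have the data and have not reanalysed them. For so rare an outcome the approximation should matter little.

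For a common outcome and fine matching, the results affect the design. Three cases with one control identify the direct effect. One case with three controls, the customary use of four subjects, in general does not.

\section{Discussion}

The rare disease assumption can be removed from the $G$-estimation of direct effects in matched studies, at the price of three cases per set. The information that replaces it comes from the log-linear effect of the mediator, so that part of~\eqref{model} deserves scrutiny. The estimator may also have a large variance, particularly if $\gamma$ is small or there are many cells. Our results concern large samples, and in a moderate sample with small risks the pair estimator may be more accurate.

The condition $\gamma\ne0$ cannot be dropped. Take $\gamma=0$, one stratum, disease-free controls and a binary $X$. Every prevalence $\pi$ then yields a population $f=\pi u+(1-\pi)g$ satisfying~\eqref{model}. The resulting $\psi$ varies with $\pi$ unless $X$ has the same distribution in cases and controls.

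Theorems~\ref{complete}--\ref{minimax} are specific to binary exposures. With three genotype levels, the three vectors indexed by $x$ with entries $\int 1\{X=x\}e^{-\psi X-\gamma M}du$, $u(x)$ and $g(x)$ are linearly dependent, which gives a further equation using two cases. We have not classified the exact functions in that setting, nor found the efficiency bound for a continuous mediator.

\section*{Appendix 1: Proof of Theorem \ref{exact}}

Fix a stratum. By~\eqref{controls}, $K(u,g)=(1-\tau)K(u,f)+\tau K(u,u)$ for any $K$. Since $B_\gamma(u,f)=0$, independence of the four members gives
\begin{equation}\label{meanU}
E(U_{\psi',\gamma}\mid W)=(1-\tau)\,A_{\psi',\gamma}(u,f)\,B_\gamma(u,u).
\end{equation}
Exchanging the two arguments of $B_\gamma$ shows that
\[
B_\gamma(u,u)=\tfrac12\iint1\{s=s'\}(m-m')(e^{-\gamma m}-e^{-\gamma m'})\,du\,du.
\]
This has the sign of $-\gamma$, unless $M$ is constant in every cell, when it is zero.

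Next, $dg/du=\tau+(1-\tau)\pi e^{-\gamma m}/r(s)$. The three values of $T_{\gamma'}$ sum to zero, and
\[
\lambda_{\gamma'}e^{-\gamma m_1}-e^{-\gamma m_2}+(1-\lambda_{\gamma'})e^{-\gamma m_3}
=(\lambda_{\gamma'}-\lambda_\gamma)(e^{-\gamma m_1}-e^{-\gamma m_3}).
\]
Summing over the six assignments of three mediator values to $V_0,V_1,V_2$ therefore gives
\begin{equation}\label{meanT}
E(T_{\gamma'}\mid W)=2\sum_s\frac{(1-\tau)\pi}{r(s)}\int\limits_{m_1<m_2<m_3}
(\lambda_{\gamma'}-\lambda_\gamma)(e^{-\gamma m_1}-e^{-\gamma m_3})\prod_{i=1}^3u(s,dm_i).
\end{equation}
Equations \eqref{A}, \eqref{meanU} and \eqref{meanT} prove (a).

For (b), note that $\lambda_\gamma$ is the probability that $y>m_2$ under the density proportional to $e^{-\gamma y}$ on $[m_1,m_3]$. Its derivative in $\gamma$ is $-\Cov(y,1\{y>m_2\})<0$. Hence~\eqref{meanT} has the same weak sign in every stratum, and the sign is strict on the stated set of strata when $\gamma'\ne\gamma$. The same holds for its derivative at $\gamma$. The covariance in~\eqref{A} has the sign of $\psi-\psi'$ when $X$ is not constant, and has derivative $-\mathrm{Var}_f(X)$ at $\psi$. So the same statements hold for~\eqref{meanU}. After averaging over $W$, each mean function has a unique zero, where it changes sign with nonzero derivative. Since $T$ does not involve $\psi$, the matrix $G$ is triangular and invertible.

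The functions $T$ and $U$ and their first two derivatives are bounded on $\Theta$. Their sample averages, and those of their first derivatives, thus converge uniformly in probability. It follows that $\hat\gamma$ and then $\hat\psi$ are consistent. By the sign changes they are exact roots with probability tending to one. A Taylor expansion and the central limit theorem complete (b).

For (c), condition on the sequence of strata of the pairs. The groups are then independent sets of type $(3,1)$. Almost surely, for every stratum $j$, the number of groups in $j$ divided by the number of pairs tends to $P(W=j)/3$. These ratios sum to at most $1/3$. So their sum tends to $1/3$, and the distribution of the groups over strata converges in total variation to that of $W$. The summands are bounded and, at $\theta$, have conditional mean zero. The argument for (b) now applies, using Lindeberg's theorem. \hfill$\Box$

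\section*{Appendix 2: Proof of Theorem \ref{complete}}

\step{Notation} Treat the probabilities $u_{sm}$ and $g_{sm}$ as indeterminates. Taking the mean in a stratum identifies symmetric functions of a set with polynomials $P(u,g)$ that are homogeneous of degree $a$ in $u$ and of degree $b$ in $g$. Put $t_m=e^{\gamma m}$; these numbers are distinct. We use $w_{sm}=u_{sm}/t_m$ as coordinates for $u$, and a dot for summation over the remaining indices.

Let $\omega_k=K_k(u,g)$ and $q_k=K_k(u,u)$. After rescaling $K_k$ by a nonzero constant when $k=(s,\{m,m'\})$,
\[
\omega_0=e^{-\psi}w_{1\cdot}g_{0\cdot}-w_{0\cdot}g_{1\cdot},\qquad
\omega_k=\frac{w_{sm}g_{sm'}-w_{sm'}g_{sm}}{t_{m'}-t_m},\qquad q_k=w_{sm}w_{sm'}.
\]
The functions (ii) correspond to $D_{kl}=\omega_kq_l-\omega_lq_k$.

For three mediator values in one cell, consider polynomials $\sum_ic_ig_i\prod_{j\ne i}w_j$ that vanish at $g=w$ and at $g=u$. Their coefficients are orthogonal to $(1,1,1)$ and $(t_1,t_2,t_3)$. They are therefore the multiples of the $3\times3$ determinant $\det(w,u,g)$. The function (i) corresponds to a nonzero polynomial of this kind.

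Let $\mathcal I$ be the ideal generated by these determinants and the $D_{kl}$. Its elements of bidegree $(a,b)$ correspond to the linear combinations of the components of $H_\theta$. The generators are exact by the calculations of Appendix 1, because $K_k(u,f)=0$ for all $k$. We must show that every exact $P$ lies in $\mathcal I$. (The generators that involve only $\gamma$ are instances of the homogenised linear relations studied by Ardila and Boocher~\cite{AB}. The argument below does not use their theorem.)

\step{Step 1: population controls} Introduce a variable $\rho_s$ for each cell. Let $\varphi$ be the substitution $f_{sm}\mapsto\rho_sw_{sm}$, and put
\[
h=\varphi(\omega_0(u,f))=e^{-\psi}w_{1\cdot}\sum_z\rho_{0z}w_{0z\cdot}-w_{0\cdot}\sum_z\rho_{1z}w_{1z\cdot}.
\]
We claim that if $R(u,f)$ is a polynomial and $\varphi(R)$ vanishes on $\Omega=\{w>0,\rho>0,h=0\}$, then $R$ lies in the ideal generated by the $\omega_k(u,f)$.

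The polynomial $h$ is linear in $\rho$, and since $J\ge2$ its coefficients have no common factor. So $h$ is irreducible. The set $\Omega$ contains the points with $\rho_{xz}=e^{-\psi x}$. It is the graph of one $\rho_s$, as a rational function of the other variables, over a nonempty open set. Division with remainder in that $\rho_s$ shows that $h$ divides $\varphi(R)$ times a power of the coefficient of $\rho_s$ in $h$. By irreducibility, $\varphi(R)=Fh$ for a polynomial $F$.

For a monomial, let $d_s$ be its degree in $\rho_s$ minus its total degree in the $w_{sm}$ of cell $s$. For a polynomial, let $d_s$ be the maximum over its monomials. Then $d_s$ is additive under multiplication, and the image of $\varphi$ consists of the polynomials with $d_s\le0$ for all $s$. Also $d_s(h)=0$, because $h$ has a monomial that avoids cell $s$. Hence $F=\varphi(F')$ for some $F'$, and $R-F'\omega_0$ lies in the kernel of $\varphi$.

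This kernel is spanned by differences of monomials with the same image. Two such monomials have the same degree in each pair $(w_{sm},f_{sm})$ and the same $f$-degree in each cell. One can thus be turned into the other by exchanges $w_{sm}f_{sm'}\to w_{sm'}f_{sm}$. So the kernel is generated by the $\omega_k$ with $k\neq0$, and the claim follows.

Given $(w,\rho)\in\Omega$, take $f$ proportional to $\rho_sw_{sm}$ and $r(s)=-\tau/\rho_s$, with $\tau<0$ small. This stratum satisfies~\eqref{model}, the second equation being $h=0$. Its case law is proportional to $u$, and its control law to $\rho w+\tau u$. Step 1 thus already proves the classification for population controls. For disease-free controls and exact $P$, it applies to each coefficient of $P(u,f+\tau u)$ as a polynomial in $\tau$. Substituting $f=g-\tau u$, we obtain
\begin{equation}\label{rep}
P(u,g)=\sum_{i=0}^{d}\tau^i\sum_kC_{ki}(u,g)\,(\omega_k-\tau q_k),
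\end{equation}
identically in $\tau$, with each $C_{ki}$ homogeneous of total degree $a+b-2$.

\step{Step 2: relations among the $q_k$} We claim that if the $C_k$ are homogeneous of total degree $a+b-2$ and $\sum_kC_kq_k=0$, then $\sum_kC_k\omega_k\in\mathcal I$.

First, $C_0$ lies in the ideal $\mathcal M$ generated by the monomials $q_k$, $k\ne0$. Otherwise $C_0$ has a monomial with at most one $w$-variable from each cell. Choose a mediator value $m(s)$ for every cell, consistently with that monomial, and set $w_{sm}=0$ for $m\ne m(s)$. This kills each $q_k$ with $k\ne0$, does not kill $C_0$, and turns $q_0$ into
\[
\sum_{z,z'}\big(e^{-\psi}t_{m(0,z)}-t_{m(1,z')}\big)\,w_{0,z,m(0,z)}\,w_{1,z',m(1,z')}.
\]
Under the second alternative in~\eqref{cond}, this is nonzero. Under the first, the monomial has degree less than $2J$, so it misses some cell $(x,z)$. We can then choose $m(x,\cdot)$ nonconstant, and again the sum is nonzero. Either way $C_0q_0$ survives the substitution, contradicting $\sum_kC_kq_k=0$.

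Write $C_0=\sum_{l\ne0}F_lq_l$. Replacing $C_0$ by $0$ and each $C_l$ by $C_l+F_lq_0$ preserves the relation and changes $\sum_kC_k\omega_k$ by $-\sum_lF_lD_{0l}\in\mathcal I$. We may therefore assume that $C_0=0$.

The relations among monomials $q_k$ are generated by the pairwise relations $(N/q_k)q_k-(N/q_l)q_l=0$, where $N$ is the least common multiple of $q_k$ and $q_l$~\cite[Lemma 15.1]{Eisenbud}. It suffices to check that $(N/q_k)\omega_k-(N/q_l)\omega_l\in\mathcal I$. If $q_k$ and $q_l$ are coprime, this is $D_{kl}$. If they share a variable, it has the form $\sum_ic_ig_i\prod_{j\ne i}w_j$ on three values in one cell, and vanishes at $g=w$ and $g=u$. It is then a multiple of $\det(w,u,g)$. This proves the claim.

\step{Step 3: elimination of $\tau$} We have
\begin{align*}
\tau D_{kl}&=\omega_l(\omega_k-\tau q_k)-\omega_k(\omega_l-\tau q_l),\\
\tau\det(w,u,g)&=-\det(w,\,g-\tau u,\,g).
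\end{align*}
Expand the last determinant along its third column. The minors are constant multiples of polynomials $\omega_k-\tau q_k$. Thus, for every $F\in\mathcal I$, the product $\tau F$ is a combination of the $\omega_k-\tau q_k$ with coefficients free of $\tau$.

Choose~\eqref{rep} with $d$ minimal. The coefficient of $\tau^{d+1}$ gives $\sum_kC_{kd}q_k=0$. By Step 2, the term $i=d$ equals $\tau^dF$ with $F\in\mathcal I$, homogeneous of total degree $a+b$. If $d\ge1$, write this term as $\tau^{d-1}(\tau F)$ and absorb it into the term $i=d-1$, contradicting minimality. Hence $d=0$ and $P=F\in\mathcal I$. \hfill$\Box$

\section*{Appendix 3: Proof of Theorem \ref{efficient}}

Let $\mathcal N_{\theta'}$ be the space of symmetric signed measures on the outcomes of a set that annihilate $H_{\theta'}$. Condition~\eqref{cond} is open. So by Theorem~\ref{complete} and duality, $\mathcal N_{\theta'}$ is the linear span of $\mathcal C_{\theta'}$ for $\theta'$ near $\theta$.

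Choose laws $Q_1,\dots,Q_d$ of single strata that form a basis of $\mathcal N_\theta$. Since $Q$ is interior, it is a mixture of their average, with positive weight, and another member of $\mathcal C_\theta$. In finite dimension, that member is a finite mixture of single strata. Thus $Q=\sum_{j=1}^{d'}\alpha_jQ_j$ with $d'\ge d$ and all $\alpha_j>0$.

Multiply the risks in these strata by $e^{(\psi'-\psi)x+(\gamma'-\gamma)m}$, keeping $f$ fixed. For $\theta'$ near $\theta$ this gives laws $Q_j(\theta')\in\mathcal C_{\theta'}$, continuous in $\theta'$. The first $d$ remain linearly independent. The rank of $H_{\theta'}$ cannot drop near $\theta$, so $\dim\mathcal N_{\theta'}\le d$. These $d$ laws are therefore a basis of $\mathcal N_{\theta'}$, and the rank of $H_{\theta'}$ is locally constant.

If $Q'\in\mathcal N_{\theta'}$ is a law near $Q$, then $Q'-\sum_j\alpha_jQ_j(\theta')$ has small coordinates in this basis. So $Q'$ is a positive mixture of the $Q_j(\theta')$. We have shown that, for symmetric laws $Q'$ and $(\theta',Q')$ near $(\theta,Q)$,
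\begin{equation}\label{local}
Q'\in\mathcal C_{\theta'}\quad\Longleftrightarrow\quad E_{Q'}H_{\theta'}=0.
\end{equation}
If $a\le2$, then $H_{\theta'}$ does not involve $\psi'$, and (a) follows.

For (b), let $H^*$ be a subvector of $H$ that is a basis of its span at $\theta$, and hence nearby. Define $\Gamma_*$ and $\Sigma_*$ from $H^*$. We have $H_{\theta'}=D_{\theta'}H^*_{\theta'}$, with $D_{\theta'}$ smooth and of full column rank. The matrix $\Sigma_*$ is invertible because $Q$ has full support. Therefore $\Gamma^\top\Sigma^+\Gamma=\Gamma_*^\top\Sigma_*^{-1}\Gamma_*$. The symmetrised $U$ and $T$ are smooth linear combinations of $H^*$, and $G$ is invertible, so $\Gamma_*$ has rank two.

By~\eqref{local}, the model is locally a multinomial model subject only to $EH^*_{\theta'}=0$. The rest is the calculation of Chamberlain~\cite{Chamberlain}. By the implicit function theorem, the scores of paths with parameter derivative $\dot\theta$ are exactly the symmetric $\phi$ with $E\phi=0$ and $EH^*\phi=-\Gamma_*\dot\theta$. The smallest $E\phi^2$ is $\dot\theta^\top\Gamma_*^\top\Sigma_*^{-1}\Gamma_*\dot\theta$, attained at $\phi=-H^{*\top}\Sigma_*^{-1}\Gamma_*\dot\theta$. This gives the information.

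With probability tending to one, every outcome has been observed and $\hat\Sigma$ has the rank of $\Sigma$. Hence $\hat\Sigma^+\to\Sigma^+$. Also $\bar H_{\hat\theta}=\bar H_\theta+\Gamma(\hat\theta-\theta)+o_p(n^{-1/2})$. So $\tilde\theta$ has influence function $-(\Gamma^\top\Sigma^+\Gamma)^{-1}\Gamma^\top\Sigma^+H_\theta$, which is the efficient one. \hfill$\Box$

\section*{Appendix 4: Proof of Theorem \ref{minimax}}

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $\eps$.

\step{Upper bounds} In $\mathcal P(\eps)$ we have $1-\tau\ge1$ and $f=\pi u+(1-\pi)g\ge\eta$. Consequently $r(s)/\pi=e^{-\gamma m}u_{sm}/f_{sm}$ and $\kappa/\pi=\int e^{-\psi x-\gamma m}du$ are bounded above and away from zero. On $\Theta$, equations \eqref{A}, \eqref{meanU} and \eqref{meanT} then give
\[
|ET_{\gamma'}|\ge c|\gamma'-\gamma|,\qquad|EU_{\psi',\gamma}|\ge c|\psi'-\psi|.
\]
Let $\Delta$ be the $\ell_1$ distance between the empirical and true laws of a set, so that $E\Delta\le Cn^{-1/2}$. Sample and true means differ by at most $C\Delta$, uniformly on $\Theta$. Thus
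\[
c|\hat\gamma-\gamma|\le|\bar T_{\hat\gamma}|+C\Delta\le|\bar T_\gamma|+C\Delta\le2C\Delta.
\]
Since $U$ is Lipschitz in $\gamma$, the same argument gives $|\hat\psi-\psi|\le C\Delta$. This covers $a\ge3$.

For $a\le2$, use one case and one control, with $B$ and $A$ in place of $T$ and $U$. By \eqref{A} and \eqref{B}, the two inequalities for the means hold with $f$ in place of $g$. As $\|g-f\|_1\le2\eps$, the argument goes through with $\Delta+\eps$ in place of $\Delta$.

\step{The lower bound $n^{-1/2}$} Take one stratum with $f$ uniform and $p=c\eps e^{\psi x+\gamma m}\le\eps/2$. The laws $u$ and $g$ are bounded below and have bounded derivatives in $\psi$, uniformly in $\eps$. The Kullback--Leibler divergence between the samples at $0$ and at $\psi$ is therefore at most $Cn\psi^2$. Le Cam's two-point argument gives the bound.

It remains to construct the indistinguishable populations. They imply the lower bound $c\eps$ for $a\le2$.

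\step{The strata} Fix $\gamma\in[\gamma_1,\gamma_2]$ and put $t_m=e^{\gamma m}$. Choose positive probability vectors $\nu_0,\nu_1$ on the mediator values such that $\mu_x=\sum_m\nu_x(m)t_m$ satisfies $\mu=\mu_1-\mu_0\ne0$. Every stratum will have the control law $g_{xzm}=\nu_x(m)/(2J)$.

For a positive vector $y=(y_s)$ and small $\delta>0$, let $p_{sm}=\delta y_st_m$ and let $f$ be proportional to $g/(1-p)$. The control law is then $g$, and the case law is proportional to $g_{sm}t_mo_{sm}$, where $o_{sm}=y_s/(1-\delta t_my_s)$. Write $\bar y_x=J^{-1}\sum_zy_{xz}$, and put
\[
N_x=\frac1J\sum_{z,m}\nu_x(m)o_{xzm},\qquad
D_x=\frac1J\sum_{z,m}\frac{\nu_x(m)}{1-\delta t_my_{xz}}=1+\delta\mu_x\bar y_x+O(\delta^2).
\]
Then $\sum_zr(x,z)f(z\mid x)=\delta N_x/D_x$. The stratum satisfies~\eqref{model} with $\psi=\delta\xi$ exactly when
\begin{equation}\label{surface}
N_1D_0=e^{\delta\xi}N_0D_1.
\end{equation}
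At $\delta=0$ this is the hyperplane $\Lambda=\{\bar y_1=\bar y_0\}$, on which we write $\bar y$ for the common value. By the implicit function theorem, each positive $y\in\Lambda$ extends to a continuous solution $y(\delta,\xi)$ of~\eqref{surface} near $(0,0)$. Put $\ell_\delta=N_1-N_0$. Along this solution,
\begin{equation}\label{limit}
\frac{\ell_\delta}{\delta}=\frac{N_0(e^{\delta\xi}D_1-D_0)}{\delta D_0}\longrightarrow\mu\bar y^2
\quad\text{as }(\delta,\xi)\to(0,0).
\end{equation}

\step{The functions that two cases reveal} Let $\Pi(y)=\prod_m(1-\delta t_my)$. Let $\mathcal A_\delta$ be spanned by the functions $y_s^i/\Pi(y_s)$, $1\le i\le L$. It contains each $o_{sm}$, and hence $\ell_\delta$, with coordinates continuous in $\delta$. The products of two members of $\mathcal A_\delta$ span a space $\mathcal F_\delta$, with basis
\[
\frac{y_s^iy_{s'}^j}{\Pi(y_s)\Pi(y_{s'})}\ \ (s\ne s',\ 1\le i,j\le L),\qquad
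\frac{y_s^i}{\Pi(y_s)^2}\ \ (2\le i\le2L).
\]
At $\delta=0$ these are monomials in at most two variables, and $\ell_0=\bar y_1-\bar y_0$.

Complete $\ell_0$ by functions $\alpha_i$ to a basis of $\mathcal A_0$. Complete $\ell_0^2$ and the $\ell_0\alpha_i$ by functions $F_j$ to a basis of $\mathcal F_0$. Let $\alpha_{i\delta}$ and $F_{j\delta}$ have the same coordinates in $\mathcal A_\delta$ and $\mathcal F_\delta$. By continuity of the coordinates, for small $\delta>0$ the components of
\[
\Phi_\delta=\big(\ell_\delta^2/\delta^2,\ (\ell_\delta\alpha_{i\delta}/\delta)_i,\ (F_{j\delta})_j\big)
\]
span $\mathcal F_\delta$. By~\eqref{limit}, $\Phi_\delta(y(\delta,\xi))$ tends to
\[
\Phi_0(y)=\big(\mu^2\bar y^4,\ (\mu\bar y^2\alpha_i)_i,\ (F_j)_j\big).
\]

\step{The components of $\Phi_0$ are linearly independent on $\Lambda$} Suppose that $\beta\bar y^4+\bar y^2\alpha+F=0$ on $\Lambda$, where $\beta$ is a number, $\alpha$ is in the span of the $\alpha_i$, and $F$ is in the span of the $F_j$. The operators $\partial_z=\partial/\partial y_{0z}+\partial/\partial y_{1z}$ and $\partial^-=\partial/\partial y_{xz}-\partial/\partial y_{xz'}$ are tangent to $\Lambda$. They satisfy $\partial_z\bar y=1/J$ and $\partial^-\bar y=0$. A product of three such operators in disjoint variables annihilates $F$.

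Apply $\partial_{z_1}\partial_{z_2}\partial^-$ with $z,z',z_1,z_2$ distinct, which is possible since $J\ge4$. We get $\partial^-\alpha=0$ on $\Lambda$. Now $\alpha$ is a sum of polynomials in one variable with no constant term, and $y_{xz},y_{xz'}$ vary freely on $\Lambda$. Hence $\alpha=\beta_0\bar y_0+\beta_1\bar y_1$. Applying $\partial_z$ for three distinct values of $z$ gives $24\beta\bar y+6(\beta_0+\beta_1)=0$. So $\beta=0$ and $\alpha$ is a multiple of $\ell_0$, which forces $\alpha=0$.

Thus $F$ vanishes on $\Lambda$, and $F=\ell_0R$ for a polynomial $R$. We show that $R\in\mathcal A_0$, which forces $F=0$. Rescale the $2J$ variables by nonzero constants so that $\ell_0$ is their sum, and use subscripts for partial derivatives. For distinct $i,j,k$, the third mixed derivative of $F$ is zero, so
\[
\ell_0R_{ijk}+R_{ij}+R_{ik}+R_{jk}=0.
\]
Suppose that the mixed derivatives $R_{ij}$ are not all zero. Write $R_{ij}=\ell_0^{e}S_{ij}$, with the common exponent $e$ maximal. Dividing by $\ell_0^e$ gives
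\[
(e+1)S_{ij}+S_{ik}+S_{jk}=0\quad\text{on }\Lambda.
\]
If $e>0$, the three permutations of this equation make every $S_{ij}$ vanish on $\Lambda$. If $e=0$, add the equations for $ijk$, $ijl$ and $ikl$, and subtract that for $jkl$. This gives $S_{ij}+S_{ik}+S_{il}=0$ for all distinct $i,j,k,l$. As there are at least five indices, every $S_{ij}$ again vanishes on $\Lambda$. Both conclusions contradict the maximality of $e$.

So $R$ is a sum of polynomials in one variable. It has no constant term, since $F$ has no linear term. Its degree is at most $L$, since $F$ has no term $y_s^iy_{s'}$ with $i>L$. Hence $R\in\mathcal A_0$, and independence is proved.

\step{The populations} By independence, there are positive points $y^{(1)},\dots,y^{(d)}$ in $\Lambda$ for which the square matrix with columns $\Phi_0(y^{(j)})$ is invertible. By continuity there are $\delta_0,\xi_0>0$ such that, for $0<\delta\le\delta_0$ and $|\xi|\le\xi_0$, the system
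\[
\sum_j\zeta_j\,\Phi_\delta\big(y^{(j)}(\delta,\xi)\big)=\sum_j\Phi_0(y^{(j)})
\]
has a solution with all $\zeta_j>0$. Each product $o_{sm}o_{s'm'}$ is a linear combination of the components of $\Phi_\delta$, with coefficients free of $\xi$. Therefore $\sum_j\zeta_jo^{(j)}_{sm}o^{(j)}_{s'm'}$ does not depend on $\xi$, where $o^{(j)}$ is evaluated at $y^{(j)}(\delta,\xi)$.

Draw stratum $j$ with probability proportional to $\zeta_j\big(\sum_{s,m}g_{sm}t_mo^{(j)}_{sm}\big)^2$. The joint law of two cases is then proportional to
\[
g_{sm}t_m\;g_{s'm'}t_{m'}\sum_j\zeta_j\,o^{(j)}_{sm}o^{(j)}_{s'm'},
\]
so it does not depend on $\xi$. The controls are independent draws from $g$ in every stratum. The law of a set of type $(2,b)$ is thus the same for all $|\xi|\le\xi_0$ and every $b$, while $\psi=\delta\xi$.

The risks are at most $C\delta$, and the case and control probabilities are bounded below uniformly in $(\delta,\xi)$. Reduce $\delta_0$ so that $\delta_0\xi_0\le\psi_1$, and take $\delta=\min(\delta_0,\eps/C)$. The populations lie in $\mathcal P(\eps)$, and their direct effects cover an interval $[-c\eps,c\eps]$. \hfill$\Box$

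\end{document}
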